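# WHEN UNIFORM QUADRATIC CONVERGENCE OF THE NEWTON METHOD IMPLIES AUBIN CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the generalized equation $y\in f(x)+F(x)$ in Banach spaces, Dontchev characterized the Aubin continuity of $(f+F)^{-1}$ by uniform convergence of the Newton method together with a Lipschitz estimate for the limits. We determine, for $f$ of class $C^2$, when that estimate can be dropped. Uniform Q-quadratic convergence to all nearby solutions implies Aubin continuity for every $F$ with closed graph if and only if the scalarizations of the second derivative of $f$ at the reference point are uniformly indefinite. Under Aubin continuity we compute the best constant of quadratic convergence. For locally uniquely solvable equations we find the corresponding exact condition for strong regularity. For $f$ of class $C^1$, we show that Aubin continuity is equivalent to uniform Q-linear convergence for a nonmeager set of $C^1$ splittings of the equation. An application to sequential quadratic programming is given.

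*Mathematics Subject Classification:* 49J53, 65J15, 47H04, 90C31

*Key words:* generalized equation, Newton's method, Aubin continuity, converse theorem, strong regularity.

---

We ask what the speed of the Newton method reveals about the stability of the problem to which it is applied. The problem is the generalized equation

$$y\in f(x)+F(x) \tag{1}$$

with unknown $x$ and parameter $y$. In all that follows $X$ and $Y$ are nonzero real Banach spaces, $f:X\to Y$ is $C^1$, the map $F:X\to 2^Y$ has closed graph, and $x^*$ solves (1) for $y=0$. Systems of equations and inequalities, variational inequalities and optimality systems all have this form. A *Newton sequence* for $y$ is a sequence satisfying

$$y\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}),\qquad k=0,1,\dots \tag{2}$$

We write $B_a(x)$ for the closed ball with center $x$ and radius $a$, and we put $\operatorname{dist}(x,\emptyset)=\infty$. The solution map is $S=(f+F)^{-1}$. The set $\Gamma=\{(x,y):x\in S(y)\}$ is closed, and $\Gamma_a$ denotes its intersection with $B_a(x^*)\times B_a(0)$. For a linear subspace $V$ of $Y$, $V^\perp\subset Y^*$ is its annihilator.

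We call $S$ *Aubin continuous along $V$* if there are $a,M>0$ such that for all $(x,y)\in\Gamma_a$ and $v\in V\cap B_a(0)$ there exists

$$x'\in S(y+v)\quad\text{with}\quad \|x'-x\|\le M\|v\|. \tag{3}$$

For $V=\{0\}$ this requires nothing. For $V=Y$ it is the usual *Aubin continuity* at $(0,x^*)$, and the infimum of the constants $M$ is then denoted by $\operatorname{lip}S$.

Let $1\le p\le2$ and $\gamma>0$, with $\gamma<1$ if $p=1$. We say that the Newton method *converges uniformly with order $p$ and constant $\gamma$* if there is $\sigma>0$ such that, for every $(x,y)\in\Gamma_\sigma$ and every $x_0\in B_\sigma(x)$, some Newton sequence for $y$ starts from $x_0$, converges to $x$, and satisfies

$$\|x_{k+1}-x\|\le\gamma\|x_k-x\|^p,\qquad k=0,1,\dots \tag{4}$$

It is enough to check that the first step can always be made: after decreasing $\sigma$ so that $\gamma\sigma^{p-1}<1$, the step can be repeated. This definition does not compare solutions for different values of $y$. It does not even require (1) to be solvable for $y\ne0$.

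Dontchev [7, Theorem 1] proved that $S$ is Aubin continuous if and only if convergent Newton sequences exist for all $(x_0,y)$ near $(x^*,0)$ and can be chosen so that the limit $x$ satisfies $\|x-x_0\|\le c\|y-y_0\|$ whenever $x_0\in S(y_0)$. For Lipschitz continuous $\nabla f$, the proof of [7, Theorem 2] derives uniform convergence with order 2 from Aubin continuity. Aragón Artacho, Dontchev, Gaydu, Geoffroy and Veliov [2] obtained this convergence with any constant larger than half the product of $\operatorname{lip}S$ and the Lipschitz modulus of $\nabla f$. They also showed that, under ample parameterization, the Aubin property of $S$ is equivalent to that of the map sending the parameter and the starting point to the set of convergent Newton sequences. Dontchev and Rockafellar [10] had proved the analogous equivalence for strong regularity.

In each of these converses, Lipschitz dependence on the parameter is part of the hypothesis. In [7] the estimate for the limit already is the Aubin property, and convergence plays no role in that direction. Klatte and Kummer [15] characterized the Aubin property by linear convergence of descent and approximate projection methods, which are different from (2). Further convergence results for Newton-type methods can be found in [3, 6, 11, 16, 20]. In particular, Bonnans [3] showed that less than strong regularity is needed for quadratic convergence at a single solution. We know of no earlier theorem that derives Aubin continuity, for general $F$, from the rate of the iteration (2).

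Two simple examples limit what such a theorem can say. First, convergence to *some* solution is not enough. If $\Gamma=(\{x^*\}\times Y)\cup(X\times\{0\})$, then $x^*$ is always a Newton iterate, whatever $f$ is, but $S$ is not Aubin continuous. This is why (4) is required at every nearby solution. Second, if $f$ is affine, then every solution can be reached in one step, whatever $F$ is. Thus the nonlinearity of $f$ has to be used.

Our approach is to regard the linearization error as a perturbation of $y$. Let $P_u(y)$ be the set of Newton iterates from the point $u$, and let

$$R(u,z)=f(z)-f(u)-\nabla f(u)(z-u).$$

Then

$$z\in P_u(y)\iff z\in S(y+R(u,z)). \tag{5}$$

So an accurate Newton step is also a nearby solution of a perturbed equation. If the errors $R(u,z)$ point in sufficiently many directions, such steps can be combined to follow an arbitrary change of $y$.

When $f$ is $C^2$ near $x^*$, we put

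$$Q(h)=\tfrac12\nabla^2f(x^*)(h,h),\qquad \|Q\|=\sup_{\|h\|\le1}\|Q(h)\|,\qquad K=\overline{\operatorname{conv}}\,\{Q(h):\|h\|\le1\}.$$

By Taylor's formula, for every $\varepsilon>0$,

$$\|R(u,z)-Q(z-u)\|\le\varepsilon\|z-u\|^2\quad\text{for all }u,z\text{ sufficiently close to }x^*. \tag{6}$$

Let $\gamma_*$ be the infimum of the constants of uniform convergence with order 2, with $\inf\emptyset=\infty$. We also use the asymptotic error factors

$$q(x,y)=\sup_{\|h\|=1}\ \liminf_{t\downarrow0}\frac{\operatorname{dist}(x,P_{x+th}(y))}{t^2},\qquad q_*=\inf_{a>0}\ \sup_{(x,y)\in\Gamma_a}q(x,y).$$

Clearly $q_*\le\gamma_*$. The condition $q_*<\infty$ does not ask for a common radius of attraction.

We can now state our main theorem.

**Theorem 1.** *Let $f$ be $C^2$ near $x^*$, and let $V$ be a linear subspace of $Y$ such that, for some $\rho>0$,*

$$\sup_{\|h\|\le1}\langle\lambda,Q(h)\rangle\ge\rho\|\lambda\|\qquad\text{for all }\lambda\in V^\perp. \tag{7}$$

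*Then the following three conditions are equivalent:*

(i) *$S$ is Aubin continuous at $(0,x^*)$;*

(ii) *the Newton method converges uniformly with order 2, and $S$ is Aubin continuous along $V$;*

(iii) *$q_*<\infty$, and $S$ is Aubin continuous along $V$.*

*Moreover, if* (i) *holds, then $\gamma_*=q_*=\kappa$, where*

$$\kappa=\inf_{a>0}\ \sup\Big\{\frac{\operatorname{dist}(x,S(y+\tau w))}{\tau}:\ (x,y)\in\Gamma_a,\ 0<\tau\le a,\ w\in K\Big\}. \tag{8}$$

For $V=Y$ condition (7) is void. We then recover, for $C^2$ functions, Theorems 1 and 2 of [7], now with the exact constant of convergence. If (7) holds with $V=\{0\}$, the Lipschitz estimate disappears and convergence alone characterizes Aubin continuity. Theorem 2 below shows that, for every $V$, condition (7) is also necessary for the equivalence to hold for all $F$.

The proof uses three lemmas. The first is a form of the Lyusternik–Graves iteration, as used in [7, Lemma 1].

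**Lemma 1.** *Let $S$ be Aubin continuous at $(0,x^*)$ and let $0<\eta\le1$. There is $\sigma>0$ such that, for all $(x,y)\in\Gamma_\sigma$ and $u\in B_\sigma(x)$,*

$$\operatorname{dist}(x,P_u(y))\le(1+\eta)\operatorname{dist}\big(x,S(y+R(u,x))\big)\le\eta\|u-x\|.$$

**Proof.** Let $a$ and $M$ be as in (3) with $V=Y$. Choose $\varepsilon\in(0,1]$ with $M\varepsilon\le\eta/(1+\eta)$. Then choose $\sigma\in(0,a/4]$ such that $\|\nabla f(z)-\nabla f(z')\|\le\varepsilon$ on $B_{3\sigma}(x^*)$.

Fix $(x,y)\in\Gamma_\sigma$ and $u\in B_\sigma(x)$. On $B_{2\sigma}(x)$ the function $R(u,\cdot)$ is Lipschitz with constant $\varepsilon$ and vanishes at $u$. Hence $\|y+R(u,z)\|\le4\sigma\le a$ on this ball, and

$$\operatorname{dist}\big(x,S(y+R(u,x))\big)\le M\varepsilon\|u-x\|\le\sigma/2.$$

This gives the second inequality.

Put $z_0=x$ and take any $z_1\in S(y+R(u,x))\cap B_\sigma(x)$. By (3) we can choose successively $z_{j+1}\in S(y+R(u,z_j))$ with

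$$\|z_{j+1}-z_j\|\le M\|R(u,z_j)-R(u,z_{j-1})\|\le(M\varepsilon)^j\|z_1-x\|.$$

Indeed, these bounds give $\|z_j-x\|\le(1+\eta)\|z_1-x\|\le2\sigma$, so (3) remains applicable. The sequence converges to a point $z$, and $z\in S(y+R(u,z))$ because $\Gamma$ is closed. By (5), $z\in P_u(y)$. Since $\|z-x\|\le(1+\eta)\|z_1-x\|$, taking the infimum over $z_1$ gives the first inequality. □

The second lemma belongs to the family of tangential criteria for metric regularity; see Frankowska [12] and also [8, 14]. We prove the form we need by an ordering argument of the kind used by Brezis and Browder [5]. For given $(x,y)\in\Gamma$, $w\in Y$ and $\tau\ge0$, consider the following system in the unknown $(x',y')$:

$$(x',y')\in\Gamma,\qquad\|x'-x\|\le\gamma\tau,\qquad\|y'-y-\tau w\|\le\varepsilon\tau. \tag{9}$$

**Lemma 2.** *Let $\gamma>0$, let $W\subset Y$ be nonempty and bounded, and let $C=\overline{\operatorname{conv}}\,(W\cup\{0\})$. Suppose that for every $\varepsilon>0$ there is $r>0$ such that, for each $(x,y)\in\Gamma_r$ and $w\in W$, system* (9) *is solvable for a sequence of positive values of $\tau$ tending to zero. Then:*

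(a) *for every $\varepsilon>0$ there is $a>0$ such that* (9) *is solvable for all $(x,y)\in\Gamma_a$, $w\in C$ and $\tau\in[0,a]$;*

(b) *if $S$ is Aubin continuous along $V$ and the closure of $C+V$ contains a ball $B_\rho(0)$ with $\rho>0$, then $S$ is Aubin continuous at $(0,x^*)$.*

**Proof.** Let $k=\sup_{w\in W}\|w\|$.

(a) We may assume $\varepsilon\le1$. Let $r$ correspond to $\varepsilon/2$, and put $a=r/(2+\gamma+k)$. Fix $(x,y)\in\Gamma_a$, $w\in C$ and $\tau\in[0,a]$. Choose $w_1,\dots,w_n\in W$ and $\alpha_i\ge0$ with $\sum\alpha_i\le1$ and $\|w-\sum\alpha_iw_i\|\le\varepsilon/2$. Starting from $(x_0,y_0)=(x,y)$, we construct $(x_i,y_i)\in\Gamma$ such that

$$\|x_i-x_{i-1}\|\le\gamma\alpha_i\tau,\qquad\|y_i-y_{i-1}-\alpha_i\tau w_i\|\le\tfrac{\varepsilon}{2}\alpha_i\tau.$$

Then $(x_n,y_n)$ solves (9).

Suppose that the points up to index $i-1$ have been found. Order $\Gamma\times[0,\alpha_i\tau]$ by writing $(x',y',t')\preceq(x'',y'',t'')$ when $t'\le t''$ and

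$$\|x''-x'\|\le\gamma(t''-t'),\qquad\|y''-y'-(t''-t')w_i\|\le\tfrac{\varepsilon}{2}(t''-t').$$

On a chain, the first two components are Lipschitz functions of the third. Since $\Gamma$ is complete, the chain has a limit as the third component tends to its supremum, and this limit is an upper bound. By Zorn's lemma there is a maximal element $(x_i,y_i,t)$ above $(x_{i-1},y_{i-1},0)$.

Adding the estimates obtained so far gives $\|x_i-x\|\le\gamma\tau$ and $\|y_i-y\|\le(k+1)\tau$. Hence $(x_i,y_i)\in\Gamma_r$. If $t<\alpha_i\tau$, the hypothesis produces a strictly larger element. Therefore $t=\alpha_i\tau$, as required.

(b) Put $\varepsilon=\rho/4$. Let $a$ be small enough for both (a) and (3), and let $M$ be as in (3). We claim that there are $r,L>0$ with the following property: if $(x,y)\in\Gamma_r$ and $d=\|\bar y-y\|\le r$, then there is $(x^+,y^+)\in\Gamma$ with

$$\|x^+-x\|\le Ld,\qquad\|y^+-\bar y\|\le d/2. \tag{10}$$

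Assume $d>0$ and put $\tau=d/\rho$. Since $(\bar y-y)/\tau\in B_\rho(0)$, there are $w\in C$ and $v\in V$ with $\|\bar y-y-\tau w-v\|\le\varepsilon\tau$. In particular $\|v\|\le(\rho+k+\varepsilon)\tau$. If $r$ is small, depending only on $a,\gamma,k,\rho$, then (a) gives a solution $(x',y')$ of (9), this solution lies in $\Gamma_a$, and $\|v\|\le a$. Put $y^+=y'+v$, and use (3) to find $x^+\in S(y^+)$ with $\|x^+-x'\|\le M\|v\|$. Then $\|y^+-\bar y\|\le2\varepsilon\tau=d/2$. Thus (10) holds with $L=(\gamma+M(\rho+k+\varepsilon))/\rho$.

Now let $\delta=r/(3+2L)$, $(x,y)\in\Gamma_\delta$ and $\|\bar y-y\|\le\delta$. Repeated application of (10) yields a Cauchy sequence that stays in $\Gamma_r$. Its limit $(\bar x,\bar y)$ lies in $\Gamma$ and satisfies $\|\bar x-x\|\le2L\|\bar y-y\|$. □

The third lemma extracts solutions of (9) from Newton steps.

**Lemma 3.** *Let $f$ be $C^2$ near $x^*$ and let $q_*<\gamma<\infty$. Then the hypothesis of Lemma 2 holds for $W=\{Q(h):\|h\|=1\}$, and for this set $C=K$.*

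**Proof.** The equality $C=K$ follows from $Q(th)=t^2Q(h)$. Given $\varepsilon>0$, choose $r>0$ such that $q<\gamma$ on $\Gamma_r$ and (6) holds with $\varepsilon/2$ on $B_{2r}(x^*)$.

Let $(x,y)\in\Gamma_r$ and $\|h\|=1$. There are $t_j\downarrow0$ and $z_j\in P_{u_j}(y)$, where $u_j=x+t_jh$, such that $\|z_j-x\|\le\gamma t_j^2$. Put $y_j=y+R(u_j,z_j)$. By (5), $(z_j,y_j)\in\Gamma$. Since $(z_j-u_j)/t_j\to-h$ and $Q(-h)=Q(h)$, estimate (6) gives

$$\limsup_{j\to\infty}\Big\|\frac{y_j-y}{t_j^2}-Q(h)\Big\|\le\frac\varepsilon2.$$

So for large $j$ the pair $(z_j,y_j)$ solves (9) with $\tau=t_j^2$ and $w=Q(h)$. □

**Proof of Theorem 1.** Assume (i), with constant $M$ in (3). Then $\kappa\le\|Q\|\operatorname{lip}S<\infty$. Fix $\varepsilon\in(0,1]$ and let $\sigma$ be sufficiently small. Take $(x,y)\in\Gamma_\sigma$ and $u$ with $0<d=\|u-x\|\le\sigma$, and put $w=Q((x-u)/d)\in K$.

By (8) there is $z\in S(y+d^2w)$ with $\|z-x\|\le(\kappa+\varepsilon)d^2$. By (6), $\|R(u,x)-d^2w\|\le\varepsilon d^2$. Applying (3) at $(z,y+d^2w)$ and then Lemma 1, we obtain

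$$\operatorname{dist}(x,P_u(y))\le(1+\varepsilon)(\kappa+\varepsilon+M\varepsilon)d^2.$$

For $u=x$ we have $x\in P_u(y)$. Hence the method converges uniformly with order 2 and any constant larger than $\kappa$. This proves (ii) and the inequality $\gamma_*\le\kappa$.

Condition (ii) implies (iii) because $q_*\le\gamma_*$.

Assume (iii). If $\bar y$ is outside the closure of the convex set $K+V$, there is $\lambda\in Y^*$ with $\langle\lambda,\bar y\rangle>\sup_{w\in K+V}\langle\lambda,w\rangle$. The supremum is finite, so $\lambda\in V^\perp$, and (7) gives $\|\bar y\|>\rho$. Thus the closure of $K+V$ contains $B_\rho(0)$. Lemmas 3 and 2(b) now give (i).

Finally, assume (i) again, and let $\gamma>q_*$ and $\varepsilon>0$. By Lemmas 3 and 2(a), system (9) has a solution $(x',y')$ for all $w\in K$, all $(x,y)\in\Gamma_a$ and all $\tau\in(0,a]$, provided that $a$ is small. Applying (3) at $(x',y')$ gives

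$$\operatorname{dist}(x,S(y+\tau w))\le(\gamma+M\varepsilon)\tau.$$

Therefore $\kappa\le q_*\le\gamma_*\le\kappa$. □

Suppose that (7) holds with $V=\{0\}$. Then $B_\rho(0)\subset K$, and for Aubin continuous $S$ formula (8) yields

$$\rho\operatorname{lip}S\le\gamma_*\le\|Q\|\operatorname{lip}S. \tag{11}$$

The upper bound is of the type obtained in [2]. The lower bound says that an ill-conditioned problem must have a large convergence constant. For $X=Y=\mathbb C$ and $f(x)=x^2$, the set $K$ is the unit disc and both bounds are equalities. The same $f$ satisfies (7) with $V=\{0\}$ and $\rho=1/2$ in every unital complex Banach algebra, regarded as a real space, since $y=((1+y)/2)^2+(i(1-y)/2)^2$.

For $f:\mathbb R^n\to\mathbb R^m$, condition (7) with $V=\{0\}$ means that every nontrivial linear combination of the Hessians $\nabla^2f_i(x^*)$ is indefinite. This is typical in high dimensions. Let these Hessians be independent standard Gaussian elements of the space of symmetric matrices, whose dimension is $d=n(n+1)/2$. The semidefinite cone has statistical dimension $d/2$. So by [1, Theorem I] the condition holds with probability at least $1-\eta$ whenever $m\le d/2-\sqrt{8d\log(4/\eta)}$. For $m\le n$ this probability tends to one as $n\to\infty$.

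In Euclidean spaces $\gamma_*$ can be computed at the reference point. Let $N_\Gamma$ be the limiting normal cone to $\Gamma$ at $(x^*,0)$, that is, the set of limits of proximal normals at points of $\Gamma$ tending to $(x^*,0)$. The passage from (8) to normals is a directional version of Mordukhovich's formula [17] for $\operatorname{lip}S$; see Pang [18] for related extensions of that formula.

**Corollary 1.** *Let $X$ and $Y$ be Euclidean spaces, let $f$ be $C^2$ near $x^*$, and let $S$ be Aubin continuous at $(0,x^*)$. Then $\gamma_*$ is the least $\beta\ge0$ such that*

$$\langle\lambda,Q(h)\rangle\le\beta\|\xi\|\qquad\text{for all }(\xi,\lambda)\in N_\Gamma\text{ and }\|h\|\le1. \tag{12}$$

**Proof.** Let $\varepsilon>0$ and $w\in K$, and let $(\xi,\lambda)$ be a proximal normal at $(x,y)\in\Gamma_a$. For small $a$ and $\tau$ there is $x_\tau\in S(y+\tau w)$ with $\|x_\tau-x\|\le(\kappa+\varepsilon)\tau$. The proximal normal inequality

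$$\langle\xi,x_\tau-x\rangle+\tau\langle\lambda,w\rangle\le O(\tau^2)$$

gives $\langle\lambda,w\rangle\le(\kappa+\varepsilon)\|\xi\|$. Passing to limits, we see that $\beta=\kappa$ satisfies (12).

Conversely, let $\beta$ satisfy (12) and let $\varepsilon>0$. By compactness of $K$ and of the unit sphere, there is $r>0$ such that

$$\langle\lambda,w\rangle\le\beta\|\xi\|+\varepsilon\|(\xi,\lambda)\|$$

for all $w\in K$ and all proximal normals $(\xi,\lambda)$ at points of $\Gamma_r$. Fix $(x,y)\in\Gamma_a$ and $w\in K$. For $0\le\tau\le a$ let $D(\tau)$ be the Euclidean distance between $B_{\beta\tau}(x)\times\{y+\tau w\}$ and $\Gamma$. The function $D$ is Lipschitz and $D(\tau)\le\|Q\|\tau$. Hence, for small $a$, the points of $\Gamma$ at which this distance is attained lie in $\Gamma_r$.

If $D(\tau)>0$, the difference of a closest pair is a proximal normal $(\xi,\lambda)$ of length $D(\tau)$. Choose $e\in B_\beta(0)$ with $\langle\xi,e\rangle=-\beta\|\xi\|$. Then, as $t\downarrow0$,

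$$D(\tau+t)\le\|(\xi,\lambda)+t(e,w)\|\le D(\tau)+\varepsilon t+O(t^2).$$

At an interior zero of $D$ the derivative vanishes if it exists. So $D'\le\varepsilon$ almost everywhere, and $D(\tau)\le\varepsilon\tau$. By (3),

$$\operatorname{dist}(x,S(y+\tau w))\le(\beta+\varepsilon+M\varepsilon)\tau.$$

Thus $\kappa\le\beta$, and Theorem 1 completes the proof. □

We next show that neither condition (7) nor the order 2 can be relaxed in Theorem 1.

**Theorem 2.** *Let $f$ be $C^2$ near $x^*$ and let $V$ be a linear subspace of $Y$. Suppose that either $p=2$ and* (7) *fails for every $\rho>0$, or $1<p<2$ and $V$ is not dense in $Y$. Then there is a map $F$ with closed graph such that:*

(a) *$x^*\in S(y)$ and $S(y+v)=S(y)$ for all $y\in Y$ and $v\in V$;*

(b) *the Newton method converges uniformly with order $p$ and constant $1$;*

(c) *$S$ is not Aubin continuous at $(0,x^*)$.*

**Proof.** We may take $x^*=0$. There are unit functionals $\lambda_n\in V^\perp$ and numbers $\delta_n>0$ such that

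$$\langle\lambda_n,R(u,z)\rangle\le\frac{\|z-u\|^p}{4n}\qquad\text{for }u,z\in B_{\delta_n}(0). \tag{13}$$

Indeed, if $p=2$, choose $\lambda_n$ with $\langle\lambda_n,Q(h)\rangle\le\|h\|^2/(8n)$ for all $h$, and use (6). If $p<2$, any unit element of $V^\perp$ will do, because $\|R(u,z)\|=O(\|z-u\|^2)$ near zero.

Fix a unit vector $e\in X$. Choose $r_n\in(0,1]$ with $r_{n+1}\le r_n/4$ and $2r_n+r_n^{1/p}\le\delta_n$. Put $Z=\{0\}\cup\{r_ne:n\ge1\}$ and define

$$S(y)=Z\cup\bigcup_{n\ge1}\Big\{te:\ r_n\le t\le2r_n,\ \ \langle\lambda_n,y\rangle\le\frac{2r_n-t}{n}\Big\},\qquad F=S^{-1}-f.$$

The graph is closed, because the segments accumulate only at $0$ and $0\in S(y)$ for every $y$. Property (a) is clear.

To prove (b), let $x\in S(y)$, $u\in X$ and $d=\|u-x\|$. By (5), $Z\subset P_u(y)$, so we may assume $\operatorname{dist}(x,Z)>d^p$. Then $x=te$ with $r_n+d^p<t\le2r_n$ for some $n$, and $d<r_n^{1/p}\le1$. Put $z=(t-d^p)e$. Both $u$ and $z$ lie in $B_{\delta_n}(0)$, and $\|z-u\|\le2d$. By (13),

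$$\langle\lambda_n,y+R(u,z)\rangle\le\frac{2r_n-t}{n}+\frac{(2d)^p}{4n}\le\frac{2r_n-(t-d^p)}{n}.$$

Hence $z\in P_u(y)$ by (5), and $\|z-x\|=d^p$.

To prove (c), choose $y_n$ with $\langle\lambda_n,y_n\rangle=r_n/n$ and $\|y_n\|\le2r_n/n$. We have $2r_ne\in S(0)$, whereas $S(y_n)$ contains no point $te$ with $r_n<t<4r_n$. Therefore

$$\operatorname{dist}(2r_ne,S(y_n))\ge r_n\ge\tfrac n2\|y_n\|,$$

which rules out (3) for $V=Y$. □

When solutions are locally unique, less curvature is needed. We call (1) *locally uniquely solvable* if there is $b>0$ such that, for $y$ near zero, $S(y)\cap B_b(x^*)$ consists of one point $s(y)$, and $s(y)\to x^*$ as $y\to0$. If in addition $s$ is Lipschitz near zero, (1) is *strongly regular*; compare Robinson [19]. The relevant condition is now that, for some $\rho>0$,

$$\sup_{\|h\|\le1}|\langle\lambda,Q(h)\rangle|\ge\rho\|\lambda\|\qquad\text{for all }\lambda\in Y^*. \tag{14}$$

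For $f:\mathbb R^n\to\mathbb R^n$ this says only that the Hessians $\nabla^2f_i(x^*)$ are linearly independent. That holds for an open dense set of second derivatives, in every dimension $n$.

**Theorem 3.** *Let $f$ be $C^2$ near $x^*$. If* (14) *holds, then the following three conditions are equivalent:*

(i) *equation* (1) *is strongly regular;*

(ii) *equation* (1) *is locally uniquely solvable, and the Newton method converges uniformly with order 2;*

(iii) *equation* (1) *is locally uniquely solvable, and $q_*<\infty$.*

*Under these conditions $\operatorname{lip}S\le q_*/\rho$. If* (14) *fails for every $\rho>0$, then there is a map $F$ with closed graph for which* (ii) *holds and* (i) *does not.*

**Proof.** Strong regularity implies Aubin continuity, so (i) implies (ii) by Theorem 1 with $V=Y$. Clearly (ii) implies (iii).

Assume (iii), and fix $\gamma>q_*$ and $0<\varepsilon<\rho/2$. By (14) and separation, $B_\rho(0)$ lies in the closure of $\operatorname{conv}(K\cup-K)$. Consider two points $(x,y)$ and $(x',y')$ of $\Gamma$ near $(x^*,0)$, and put $\tau=\|y'-y\|/\rho$. There are $w,w'\in K$ and $\alpha\in[0,1]$ with

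$$\|y'-y-\alpha\tau w+(1-\alpha)\tau w'\|\le\varepsilon\tau.$$

By Lemmas 3 and 2(a), we can solve (9) at $(x,y)$ with the data $\alpha\tau,w$, and at $(x',y')$ with the data $(1-\alpha)\tau,w'$. The resulting points $(x_1,y_1)$ and $(x_1',y_1')$ of $\Gamma$ satisfy

$$\|x_1-x\|+\|x_1'-x'\|\le\gamma\tau,\qquad\|y_1-y\|+\|y_1'-y'\|\le(\|Q\|+\varepsilon)\tau,$$

$$\|y_1'-y_1\|\le2\varepsilon\tau=\frac{2\varepsilon}{\rho}\|y'-y\|.$$

Start with $x=s(y)$ and $x'=s(y')$, and repeat this construction. The successive values of $\tau$ have sum at most $\|y'-y\|/(\rho-2\varepsilon)$. So, for $y$ and $y'$ close to zero, all the points stay in any prescribed neighborhood of $(x^*,0)$, and the construction can be continued indefinitely. The two sequences converge to points of $\Gamma$ with the same second component. By local uniqueness the limits coincide. Hence

$$\|s(y)-s(y')\|\le\frac{\gamma}{\rho-2\varepsilon}\|y-y'\|.$$

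This proves (i) and the bound for $\operatorname{lip}S$.

Now suppose that (14) fails, and take $x^*=0$. Choose $L>0$ such that $\|R(u,z)\|\le L\|z-u\|^2$ near zero, and put $\gamma=4L+4$. Let $\sigma>0$ be so small that this estimate holds on $B_{2\sigma}(0)$ and $\gamma\sigma<1$. By (6) there are unit functionals $\lambda_n$ and numbers $\delta_n>0$ with

$$|\langle\lambda_n,R(u,z)\rangle|\le\frac{\|z-u\|^2}{n}\qquad\text{for }u,z\in B_{\delta_n}(0).$$

Choose $r_n>0$ with $r_{n+1}\le r_n/4$ and $(3+4L)r_n+\sqrt{r_n}\le\delta_n$. Choose also $y_n\in Y$ with $\|y_n\|=2r_n$, and a unit vector $e\in X$. Define

$$\varphi_n(y)=\max\{0,\ r_n-\|y-y_n\|-n|\langle\lambda_n,y-y_n\rangle|\},\qquad\varphi=\sup_n\varphi_n.$$

We have $0\le\varphi_n\le r_n$, and $\varphi_n(y)\ne0$ only if $r_n<\|y\|<3r_n$. Thus $\varphi$ is continuous and $\varphi(y)\le\|y\|$. Near $y_n$ it equals $\varphi_n$ and has no Lipschitz constant smaller than $n$. Put $S(y)=\{\varphi(y)e\}$ and $F=S^{-1}-f$. Then (1) is locally uniquely solvable but not strongly regular.

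Let $(x,y)\in\Gamma_\sigma$ and $d=\|u-x\|\le\sigma$. Let $J=[\varphi(y)-\gamma d^2,\varphi(y)+\gamma d^2]$. For $t\in J$ put $z=te$ and $w=R(u,z)$. Then $\|z-x\|\le d$, so $\|z-u\|\le2d$ and $\|w\|\le4Ld^2$. We claim that

$$|\varphi_n(y+w)-\varphi_n(y)|\le\gamma d^2\qquad\text{for every }n.$$

This is clear if $r_n\le d^2$ or if both values vanish. In the remaining case $d<\sqrt{r_n}$ and $\|x\|\le\|y\|\le3r_n+\|w\|\le(3+4L)r_n$. Hence $u,z\in B_{\delta_n}(0)$, and the difference is at most

$$\|w\|+n|\langle\lambda_n,w\rangle|\le4Ld^2+4d^2=\gamma d^2.$$

By the claim, the continuous function $t\mapsto\varphi(y+R(u,te))$ maps $J$ into itself. It therefore has a fixed point $t$. By (5), $te\in P_u(y)$, and $\|te-x\|\le\gamma d^2$. This proves (ii). □

We return to an arbitrary $C^1$ function $f$, as in [7, Theorem 1]. Aubin continuity depends only on the sum $f+F$, whereas the iteration (2) depends on how this sum is split. Let $E$ be the Banach space of $C^1$ functions $g:X\to Y$ with finite norm $\|g\|_E=\sup_x\|g(x)\|+\sup_x\|\nabla g(x)\|$. For every $g\in E$, the splitting $(f+g,F-g)$ defines the same equation (1) and the same map $S$. Varying the splitting gives a converse that needs neither curvature nor a Lipschitz estimate.

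**Theorem 4.** *Let $f$ be $C^1$ and let $F$ have closed graph. Then the following three conditions are equivalent:*

(i) *$S$ is Aubin continuous at $(0,x^*)$;*

(ii) *for every $g\in E$ and every $\gamma\in(0,1)$, the Newton method for $(f+g,F-g)$ converges uniformly with order 1 and constant $\gamma$;*

(iii) *the set of $g\in E$ for which this method converges uniformly with order 1 and some constant $\gamma<1$ is not meager in $E$.*

**Proof.** Lemma 1, applied to $(f+g,F-g)$ with $\eta<\gamma$, shows that (i) implies (ii). By Baire's theorem, (ii) implies (iii).

Assume (iii), and write $R_g$ for the linearization error of a function $g$. For $j\ge2$, let $A_j$ be the set of $g\in E$ with the following property: for all $(x,y)\in\Gamma_{1/j}$ and $u\in B_{1/j}(x)$ there is $z$ with

$$z\in S(y+R_{f+g}(u,z)),\qquad\|z-x\|\le(1-1/j)\|u-x\|.$$

By (5), the sets $A_j$ cover the set in (iii). So the closure of some $A_j$ contains a ball $B_{2\eta}(g_0)$ of $E$, with $\eta>0$.

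Fix $e\in X$ and $\ell\in X^*$ with $\|e\|=\|\ell\|=\ell(e)=1$. Let $(x,y)\in\Gamma_{1/j}$ and let $w\in Y$ be a unit vector. For $0<t\le1/j$ put

$$u_t=x+te,\qquad\psi_t(z)=\eta t^2\sin\big(\ell(z-u_t)/t^2\big)\,w.$$

Since $\|\psi_t\|_E\le2\eta$, there is $g_t\in A_j$ with $\|g_t-g_0-\psi_t\|_E\le t$. Let $z_t$ be the point given by the definition of $A_j$ for $g_t$ and $u_t$. Then $\|z_t-x\|\le(1-1/j)t$, so $\|z_t-u_t\|\le2t$ and

$$\tau_t:=\eta\,\ell(u_t-z_t)\in[\eta t/j,\ 2\eta t].$$

The error $R_{f+g_t}(u_t,z_t)$ is the sum of three terms, which satisfy

$$\|R_{\psi_t}(u_t,z_t)-\tau_tw\|\le\eta t^2,\qquad\|R_{g_t-g_0-\psi_t}(u_t,z_t)\|\le4t^2,\qquad R_{f+g_0}(u_t,z_t)=o(t).$$

The last relation follows from the continuity of $\nabla(f+g_0)$ at $x$. Consequently

$$z_t\in S\big(y+\tau_tw+o(\tau_t)\big),\qquad\|z_t-x\|\le(j/\eta)\tau_t.$$

Thus the hypothesis of Lemma 2 holds with $W$ the unit sphere of $Y$, $\gamma=j/\eta$ and $r=1/j$. Part (b) of that lemma, with $V=\{0\}$, gives (i). □

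We illustrate Theorem 1 with the nonlinear program

$$\text{minimize }\ g_0(x)-\langle v,x\rangle\quad\text{subject to}\quad g_i(x)+u_i\ \begin{cases}=0,&1\le i\le r,\\ \le0,&r<i\le m,\end{cases} \tag{15}$$

where $m\ge1$, the functions $g_i:\mathbb R^n\to\mathbb R$ are $C^3$, and $y=(v,u)$ is the parameter. Let $g=(g_1,\dots,g_m)$, $L(x,\mu)=g_0(x)+\langle\mu,g(x)\rangle$ and $D=\mathbb R^r\times\mathbb R_+^{m-r}$. The Karush–Kuhn–Tucker (KKT) system of (15) is equation (1) in the unknown $(x,\mu)$, where

$$f(x,\mu)=(\nabla_xL(x,\mu),-g(x))$$

and $F$ is the normal cone map of $\mathbb R^n\times D$. The iteration (2) is then the sequential quadratic programming (SQP) method, with any KKT pair of the quadratic subproblem allowed as the next iterate.

Let $(x^*,\mu^*)$ be a KKT pair for $y=0$. Let $I$ consist of the indices of the equality constraints and of the inequality constraints with $\mu_i^*>0$. The strong second-order sufficient condition requires $\nabla_{xx}^2L(x^*,\mu^*)$ to be positive definite on the subspace orthogonal to the gradients $\nabla g_i(x^*)$, $i\in I$.

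We use two known results. First, for a variational inequality with a $C^1$ function over a polyhedral convex set, Aubin continuity and strong regularity are equivalent [9]; see [13] for recent work on composite problems. Second, at a local minimizer the KKT system is strongly regular if and only if the gradients of the active constraints are linearly independent and the strong second-order sufficient condition holds [4, 19].

**Corollary 2.** *Let $x^*$ be a local minimizer of* (15) *for $y=0$, with multiplier $\mu^*$. Suppose that the matrices $H_i=\nabla^2g_i(x^*)$, $1\le i\le m$, have no common nonzero null vector, and that every nontrivial linear combination of them is indefinite. Then the following three conditions are equivalent:*

(i) *the SQP method converges uniformly with order 2 near $(x^*,\mu^*)$;*

(ii) *its error factor $q$ is bounded over the KKT pairs near $(x^*,\mu^*)$ with $y$ near zero;*

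(iii) *the gradients of the constraints active at $x^*$ are linearly independent, and the strong second-order sufficient condition holds.*

**Proof.** By Theorem 1 and the two results just quoted, it suffices to verify (7) with $V=\{0\}$. For $\lambda=(a,b)$ and $h=(\xi,\nu)$ in $\mathbb R^n\times\mathbb R^m$,

$$2\langle\lambda,Q(h)\rangle=\nabla_x^3L(x^*,\mu^*)(a,\xi,\xi)+2\sum_{i=1}^m\nu_i\langle H_ia,\xi\rangle-\sum_{i=1}^mb_i\langle H_i\xi,\xi\rangle.$$

If $a\ne0$, choose $i$ with $H_ia\ne0$. The expression is positive when $\xi=H_ia$, $\nu_i$ is large, and the other components of $\nu$ vanish. If $a=0$ and $b\ne0$, it is positive for some $\xi$, because $\sum b_iH_i$ is indefinite. So the left side of (7) is positive for every $\lambda\ne0$. It is continuous in $\lambda$, and compactness of the unit sphere gives $\rho>0$. □

In contrast with [7, Corollary 1], conditions (i) and (ii) contain no uniqueness of the iterates, no solvability of the perturbed programs, and no Lipschitz estimate. Some curvature assumption is unavoidable here, since (i) holds for every quadratic program.

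Theorems 2 and 3 show that (7) and (14) are exact when $F$ ranges over all maps with closed graph. Weaker conditions may suffice for narrower classes, such as normal cone maps. We have not determined these conditions, nor the exact condition for a fixed function $f$ whose derivative is only Lipschitz continuous.
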